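# Error Bounds in Every Direction and the Dimension of the Set of Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally Lipschitz inequalities on $\mathbb R^n$, $n\ge2$, with a nonempty compact solution set, whose directional minimal time functions satisfy an error bound of order $\alpha\in(0,1]$ in every direction. The constant may depend on the direction. The solution set is then convex, and we determine the largest possible Hausdorff dimension of its set of extreme points. It equals $n-1$ for $\alpha\le1/2$, $\max\{n-3,0\}+1/\alpha-1$ for $1/2<\alpha<1$, and $0$ for $\alpha=1$. For $\alpha>1/2$ and a solution set with interior points, we also show that the relative interiors of the facets cover the boundary up to a set of dimension at most $n-3+1/\alpha$, and that the closure of the set of unit facet normals lies on countably many Lipschitz curves. Examples show that all these dimension bounds are attained.

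## 1 Introduction

Hoffman's theorem [8] estimates the distance to a polyhedron by the residual of the inequalities defining it. Long [9] proposed a generalized global error bound in which the distance is replaced by a minimal time function. When the dynamics is a segment $[0,u]$, the residual has to control the time needed to reach the solution set in the direction $u$, from every point for which this is possible. Example 4.4 of [9] is an inequality on the line which has such a bound in one direction but not in the other. This suggests a question: *what can the solution set look like if an error bound of order $\alpha$ holds in every direction?*

Directional minimal time functions were studied by Nam and Zălinescu [12] and by Durea et al. [5]. The closest results involving all directions at once concern two extreme cases. Walkup and Wets [13] characterized polyhedra by the Lipschitz behaviour of their parallel cross-sections, and the case $\alpha=1$ of our question is essentially theirs. Asking only for continuity in every direction leads to the $P$-sets of Balashov [1], a large class containing all polytopes and all strictly convex bodies [2]. In the plane, Brandolini and Travaglini [3] related power-type lower bounds for chords to Hölder smoothness of the boundary. Their bounds are uniform in the direction, and they go the opposite way to ours.

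We have found no earlier treatment of the orders between $1/2$, which is the order of a ball, and $1$, which is the order of a polytope. We prove that, for compact sets in $\mathbb R^n$ with $n\ge2$, the largest possible Hausdorff dimension of the set of extreme points is

$$
D_n(\alpha)=\begin{cases}n-1,&0<\alpha\le 1/2,\\ \max\{n-3,0\}+1/\alpha-1,&1/2<\alpha<1,\\ 0,&\alpha=1.\end{cases}\tag{1}
$$

For $n\ge3$, a whole dimension is lost as soon as $\alpha$ exceeds $1/2$. For $n\ge4$ there is a second jump: orders arbitrarily close to $1$ still allow a set of extreme points of dimension greater than $n-3$.

Section 2 collects definitions and elementary facts. Section 3 derives the restrictions imposed by an order above $1/2$. In Sect. 4 we construct the extremal sets and apply the results to inequalities. Section 5 concludes.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d(x,S)$ for the distance to $S$, and $\dim$ for Hausdorff dimension. A *Lipschitz curve* is a Lipschitz image of a compact interval. The letters $c,C$ denote positive constants which may change from line to line. Throughout,

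$$m:=n-1,\qquad p:=1/\alpha,\qquad \beta:=p-1.$$

A *convex body* $S\subset\mathbb R^n$ is a compact convex set with interior points. Its *facets* are its faces of dimension $n-1$. We denote by $N(S)$ the countable set of their outer unit normals, and by $Z(S)$ the set of boundary points lying in the relative interior of no facet. The set of extreme points of a compact convex set $S$ is a Borel set, denoted by $\operatorname{ext}S$.

For $F=[0,u]$, the minimal time function of [9] and its domain are

$$T_u(x,S):=\inf\{t\ge0\mid x+tu\in S\},\qquad C_u:=S-\mathbb R_+u.$$

**Definition 2.1** A nonempty compact set $S\subset\mathbb R^n$ has *property $(E_\alpha)$* if for every $u\in\mathbb R^n$ there is $\tau_u>0$ such that

$$T_u(x,S)\le\tau_u\,d(x,S)^\alpha\quad\text{for all }x\in C_u\text{ with }d(x,S)\le1.$$

Section 4.2 relates this property to error bounds for inequalities. If $S=\bigcap_iS_i$ with each $S_i$ closed and convex, then

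$$T_u(x,S)=\sup_iT_u(x,S_i)\quad\text{for }x\in C_u,\tag{2}$$

because the sets $\{t\ge0\mid x+tu\in S_i\}$ are closed intervals with a common point. If $H$ is a closed half-space with unit normal $\nu$ and $0<T_u(x,H)<\infty$, then

$$T_u(x,H)=d(x,H)/|\langle\nu,u\rangle|.\tag{3}$$

**Example 2.1** By (2) and (3), polytopes have $(E_1)$. The unit ball has $(E_\alpha)$ for $\alpha\le1/2$. Indeed, let $\|u\|=1$, $x\in C_u$ and $1<\|x\|\le2$. The two roots of $\|x+tu\|^2=1$ have product $\|x\|^2-1\le3d(x,S)$, so $T_u(x,S)^2\le3d(x,S)$.

**Lemma 2.1** *Let $S$ have $(E_\alpha)$. Then:*

(i) *$S$ is convex.*

(ii) *For each $v\ne0$ there is $c_v>0$ such that, if $s\in S$ and $s+tv\notin S$ for all $t>0$, then $d(s+tv,S)\ge c_vt^p$ for $0<t\le1/\|v\|$.*

(iii) *$S\times[0,1]$ has $(E_\alpha)$. If an affine subspace $L$ meets $S$, then $S\cap L$ has $(E_\alpha)$ in $L$.*

*Proof* (i) Otherwise there are distinct $a,b\in S$ such that the open segment between them misses $S$. For $u=b-a$ and $0<t<1$ we have $T_u(a+tu,S)=1-t$ and $d(a+tu,S)\le t\|u\|$. Letting $t\to0$ gives a contradiction.

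(ii) Apply the definition to $T_{-v}(s+tv,S)=t$.

(iii) The first claim follows by applying (2) to $S\times\mathbb R$ and $\mathbb R^n\times[0,1]$. For the second, the minimal times within $L$ are unchanged, while $d(x,S)\le d(x,S\cap L)$. □

Near each boundary point, and after a rotation, a convex body coincides with the epigraph of a Lipschitz convex function $g$ on an open ball $U\subset\mathbb R^m$. We call $g$ a *chart*. Finitely many charts cover the boundary. For $x\in U$, put

$$G_x(z):=g(x+z)+g(x-z)-2g(x).$$

**Lemma 2.2** *Let $g$ be a chart of a convex body with $(E_\alpha)$, and let $w$ be a unit vector. If $g$ is affine on no segment $x+[-t,t]w$ with $t>0$, then there is $c=c(x,w)>0$ such that $G_x(tw)\ge ct^p$ for all small $t>0$.*

*Proof* Take $\xi\in\partial g(x)$. After changing the sign of $w$ if necessary, $g(x+tw)>g(x)+t\langle\xi,w\rangle$ for all small $t>0$. Lemma 2.1 (ii), with $s=(x,g(x))$ and $v=(w,\langle\xi,w\rangle)$, gives

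$$c_vt^p\le d(s+tv,S)\le g(x+tw)-g(x)-t\langle\xi,w\rangle\le G_x(tw).\qquad\square$$

We shall use three standard facts.

**(F1)** If a Borel probability measure $\mu$ concentrated on $A$ satisfies $\mu(B)\le C(\operatorname{diam}B)^s$ for all small Borel sets $B$, then $\dim A\ge s$ [7, Sect. 4.1].

**(F2)** If $\mu$ is a Radon measure and $\limsup_{r\to0}r^{-s}\mu(B(x,r))>0$ for every $x\in A$, then $\dim A\le s$ [10, Theorem 6.9].

**(F3)** Let $n>3$ and $b\ge0$. If $A\subset\mathbb R^n$ is Borel and $\dim A>n-3+b$, then $\dim(A\cap L)>b$ for some three-dimensional affine subspace $L$. This is the slicing theorem [10, Theorem 10.10], applied to a subset of positive finite Hausdorff measure [7, Theorem 4.10].

## 3 Necessary Conditions for Error Bounds in Every Direction

We begin with the facets and their normals.

**Theorem 3.1** *Let $n\ge2$ and $1/2<\alpha\le1$, and let $S\subset\mathbb R^n$ be a convex body with $(E_\alpha)$. Then:*

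(i) *$\dim Z(S)\le n-2+\beta$. In particular, the union of the relative interiors of the facets is dense in the boundary of $S$.*

(ii) *$\overline{N(S)}$ is covered by countably many Lipschitz curves.*

*Proof* (i) We estimate the mass of the Laplacian of a chart, a device used by Mooney [11] for singular sets of the Monge–Ampère equation. Let $(x,g(x))\in Z(S)$ and $\xi\in\partial g(x)$, and put $\tilde g:=g-g(x)-\langle\xi,\cdot-x\rangle\ge0$.

If $g$ were affine on a segment centred at $x$ in each coordinate direction, then $\tilde g$ would vanish on the convex hull of these segments. This is impossible for a point of $Z(S)$. By Lemma 2.2, for every small $t$ there is therefore $y$ with $\|y-x\|=t$ and $\tilde g(y)\ge ct^p$.

By convexity, $\tilde g\ge ct^p$ on the intersection of $U$ with a half-space whose boundary contains $y$. This half-space contains a fixed proportion of the sphere $\|z-x\|=2t$. The distributional Laplacian $\mu$ of $g$ is a nonnegative Radon measure. The divergence theorem and convexity along radii, applied to mollifications of $\tilde g$, yield

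$$\mu(B(x,2t))\ge\frac1{2t}\int_{\|z-x\|=2t}\tilde g\,d\mathcal H^{m-1}\ge ct^{m-2+p}=ct^{n-2+\beta}.$$

Now apply (F2). Density follows because $\beta<1$.

(ii) We may assume that $N(S)=\{\nu_1,\nu_2,\dots\}$ is infinite. The facet with normal $\nu_i$ contains an $(n-1)$-dimensional disc with some centre $s_i$ and radius $r_i\in(0,1]$. If $\|v\|=1$ and $\langle\nu_i,v\rangle>0$, then $d(s_i+r_iv,S)=r_i\langle\nu_i,v\rangle$. Applying Lemma 2.1 (ii) to $\pm v$, we find for each $v\neq0$ a constant $c_v'>0$ such that

$$\langle\nu_i,v\rangle=0\quad\text{or}\quad|\langle\nu_i,v\rangle|\ge c_v'r_i^\beta\qquad\text{for every }i.\tag{4}$$

Hence no vector belongs to infinitely many of the open sets

$$O_i:=\{v\mid0<|\langle\nu_i,v\rangle|<r_i^\beta/i\}.$$

Call a set *thin* if countably many Lipschitz curves cover it. Let $K$ be the set of points of $\overline{N(S)}$ that have no thin relative neighbourhood. By the Lindelöf property, $\overline{N(S)}\setminus K$ is thin. Suppose that $K\neq\emptyset$, and call an open ball *admissible* if its centre is orthogonal to some point of $K$.

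We claim that, for every admissible ball $W$, there are arbitrarily large $i$ such that $W\cap O_i$ contains the closure of an admissible ball. Iterating the claim produces a vector in infinitely many $O_i$, which is the desired contradiction.

Let $v$ be the centre of $W$, let $\eta\in K$ be orthogonal to $v$, and let $\delta>0$. There are distinct $\eta',\eta''\in K$, at distance less than $\delta$ from $\eta$, with

$$|\langle\eta''-\eta',v\rangle|<\delta\|\eta''-\eta'\|.$$

Otherwise $\langle\cdot,v\rangle$ would have a Lipschitz inverse on this part of $K$, and $\eta$ would have a thin neighbourhood. Since $\eta''$ is not isolated in $\overline{N(S)}$, we may replace it by some $\nu_i$ with $i$ arbitrarily large and keep these strict inequalities. Put

$$z:=\nu_i-\langle\nu_i,\eta'\rangle\eta'=(\nu_i-\eta')+\tfrac12\|\nu_i-\eta'\|^2\eta'.$$

For small $\delta$ the vectors $\eta'$ and $z/\|z\|$ are orthonormal, and their scalar products with $v$ are $O(\delta)$. Thus the projection $v'$ of $v$ onto $\{\eta',z\}^\perp$ belongs to $W$. The vector $v'+tz$ is orthogonal to $\eta'$ and satisfies $\langle\nu_i,v'+tz\rangle=t\|z\|^2$. For small $t>0$ it lies in $W\cap O_i$, and a small ball centred at it proves the claim. □

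**Remark 3.1** For $\alpha=1$ we recover the conclusion of Walkup and Wets that $S$ is a polytope. If distinct facet normals converged to $\nu$, we could discard those equal to $\pm\nu$ and choose $v\perp\nu$ orthogonal to none of the others. This contradicts (4) with $\beta=0$. So there are finitely many facets, and by (i) they cover the boundary. A set without interior points is treated in its affine hull.

The main result of this section is the following bound.

**Theorem 3.2** *Let $n\ge2$ and $1/2<\alpha<1$. If $S\subset\mathbb R^n$ has $(E_\alpha)$, then*

$$\dim\operatorname{ext}S\le\max\{n-3,0\}+\beta.$$

The proof needs two lemmas in the plane. The first removes the dependence on the direction in Lemma 2.2, along a sequence of scales and at a logarithmic cost. It follows the long axes of a family of sublevel sets, as in the usual proof of the two-dimensional Oseledets theorem.

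**Lemma 3.1** *Let $G$ be an even convex function near $0\in\mathbb R^2$ with $G(0)=0$. Suppose that for each unit vector $w$ there is $c_w>0$ with $G(tw)\ge c_wt^p$ for all small $t>0$. Put $r_j:=j^32^{-j/p}$. Then*

$$\min_{\|z\|=r_j}G(z)\ge2^{-j}\quad\text{for infinitely many }j.$$

*Proof* For large $j$, the sets $K_j:=\{G\le2^{-j}\}$ are symmetric convex bodies shrinking to $0$, and $\frac12K_j\subset K_{j+1}\subset K_j$. Let $\|\cdot\|_j$ be the gauge of $K_j$. For every unit vector $w$, the hypothesis gives

$$\liminf_{j\to\infty}2^{-j/p}\|w\|_j>0.\tag{5}$$

Let $b_jw_j$, with $\|w_j\|=1$ and $b_j>0$, be a point of $K_j$ of largest norm. Let $a_j\le b_j$ be the half-width of $K_j$ in the orthogonal unit direction $w_j^\perp$. Then $K_j$ contains a point $sw_j+a_jw_j^\perp$ with $|s|\le b_j$, so $a_jw_j^\perp\in2K_j$. Write $\sigma$ for the sine of the angle between two lines; this is a metric on the space of lines. For unit $w$ we obtain

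$$\|w\|_j\le1/b_j+2\sigma(w,w_j)/a_j.\tag{6}$$

In particular, (5) and (6) give $a_j\le C2^{-j/p}$.

Suppose that the conclusion fails. Then $b_j\ge r_j$ for all large $j$, so $\epsilon_j:=a_j/b_j\le Cj^{-3}$. Since $b_{j+1}w_{j+1}\in K_j$ and $b_{j+1}\ge b_j/2$, we have $\sigma(w_j,w_{j+1})\le2\epsilon_j$. The lines $\mathbb Rw_j$ therefore converge to a line $\mathbb Rw$ with $\|w\|=1$, and

$$\sigma(w,w_j)\le2R_j,\qquad R_j:=\sum_{i\ge j}\epsilon_i.$$

Now $R_{j+1}=R_j(1-\epsilon_j/R_j)$ and $R_j\to0$. Hence $\epsilon_j/R_j\ge j^{-2}$ for infinitely many $j$. For these indices, (6) yields

$$\|w\|_j\le(1+4j^2)/b_j\le5j^{-1}2^{j/p},$$

contrary to (5). □

The second lemma counts points at which $g$ bends in all directions. It rests on Alexandrov's idea of measuring images of the subdifferential. Its first step is an elementary substitute for the centred sections of Caffarelli [4].

**Lemma 3.2** *Let $g$ be a convex $L$-Lipschitz function on an open disc $U\subset\mathbb R^2$, let $\Gamma\subset\mathbb R^2$ be a Lipschitz curve, and let $r>0$ and $0<\rho\le1/2$. Consider a family of pairwise disjoint discs $B(x,4r)\subset U$ whose centres satisfy*

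$$\partial g(x)\cap\Gamma\ne\emptyset,\qquad\min_{\|z\|=r}G_x(z)\ge8r\rho.$$

*The family has at most $C\rho^{-1}\log(1/\rho)$ members, where $C$ depends only on $L$ and $\Gamma$.*

*Proof* Fix a centre $x$ and put $g_0(z):=g(x+z)-g(x)$. Suppose that $0=\sum_{i=1}^4\lambda_iz_i$ is a convex combination with $\|z_i\|=4r$, numbered so that $\lambda_1\ge1/4$. By convexity,

$$\sum_{i=1}^4\lambda_ig_0(z_i)\ge g_0(\lambda_1z_1)+g_0(-\lambda_1z_1)=G_x(\lambda_1z_1)\ge8r\rho.$$

By Carathéodory's theorem, the compact convex hull of $\{(z,g_0(z))\mid\|z\|=4r\}$ is disjoint from $\{0\}\times(-\infty,4r\rho]$. A plane strictly separating these two sets cannot be vertical, since both meet the vertical axis. Hence there is $\xi$ with $g_0(z)\ge4r\rho+\langle\xi,z\rangle$ for $\|z\|=4r$. It follows that the closed convex set

$$A_x:=\{\zeta\mid\langle\zeta,z\rangle\le g_0(z)\text{ whenever }\|z\|=4r\}\subset B(0,L)$$

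contains $B(\xi,\rho)$. It also contains $\partial g(x)$, so it meets $\Gamma$.

Let $\Delta\ge2\rho$ be the diameter of $A_x$. Some point of $A_x$ is at distance at least $\Delta/2$ from $\xi$, so $A_x$ contains a triangle of area at least $\rho\Delta/2$. Therefore

$$\int_{A_x}\frac{d\zeta}{\rho+d(\zeta,\Gamma)}\ge\frac{\rho\Delta/2}{\rho+\Delta}\ge\frac\rho3.\tag{7}$$

If $\zeta\in\operatorname{int}A_x$, then $g-\langle\zeta,\cdot\rangle$ is strictly smaller at $x$ than at any point of $U\setminus B(x,4r)$. Thus the sets $A_x$ for different centres have disjoint interiors.

For $t\le1$, the $t$-neighbourhood of $\Gamma$ has area at most $Ct$. A dyadic decomposition shows that the integrand in (7) has integral at most $C\log(1/\rho)$ over $B(0,L)$. Summing (7) over the centres completes the proof. □

*Proof of Theorem 3.2* First let $S$ be a convex body in $\mathbb R^3$, and let $g:U\to\mathbb R$ be an $L$-Lipschitz chart. By Theorem 3.1 (i), every $x\in U$ is a limit of points near which $g$ is affine. Hence $\partial g(x)$ contains a vector $\xi$ with

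$$(\xi,-1)/\sqrt{1+\|\xi\|^2}\in\overline{N(S)}.$$

On the region $\|\xi\|\le L$, the slope $\xi$ is a Lipschitz function of this normal. By Theorem 3.1 (ii), there are countably many Lipschitz curves in $\mathbb R^2$ such that every $\partial g(x)$ meets one of them.

Fix one such curve $\Gamma$ and a compact set $U'\subset U$. Let $E$ consist of those $x\in U'$ for which $(x,g(x))\in\operatorname{ext}S$ and $\partial g(x)\cap\Gamma\neq\emptyset$. By countable stability of dimension, it suffices to prove $\dim E\le\beta$. By Lemmas 2.2 and 3.1, every point of $E$ lies in infinitely many of the sets

$$E_j:=\Big\{x\in E\ \Big|\ \min_{\|z\|=r_j}G_x(z)\ge2^{-j}\Big\}.$$

For large $j$, apply Lemma 3.2 to a maximal disjoint family of discs of radius $4r_j$ centred in $E_j$, with

$$\rho=2^{-j}/(8r_j)=2^{-j\beta/p}/(8j^3).$$

It shows that $E_j$ is covered by $Cj^42^{j\beta/p}$ discs of radius $8r_j$. For every $s>\beta$, the series $\sum_jj^42^{j\beta/p}r_j^s$ converges. Hence $\mathcal H^s(E)=0$, as required.

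If the affine hull of $S$ is a plane, apply the case just proved to $S\times[0,1]$, using Lemma 2.1 (iii). Points and segments are trivial. This settles $n\le3$.

Finally, let $n>3$ and suppose that $\dim\operatorname{ext}S>n-3+\beta$. By (F3), some three-dimensional affine subspace $V$ satisfies $\dim(V\cap\operatorname{ext}S)>\beta$. But $V\cap\operatorname{ext}S\subset\operatorname{ext}(S\cap V)$, and $S\cap V$ has $(E_\alpha)$. This contradicts the case $n=3$. □

## 4 Sharpness and Applications

### 4.1 Construction of Extremal Sets

In this subsection $1/2<\alpha<1$, so $0<\beta<1$. We first give a sufficient condition for $(E_\alpha)$.

**Lemma 4.1** *Let $D\subset\mathbb R^m$ be a closed cube. For $i\ge1$, let $g_i$ be the maximum of a finite family of affine functions, called its pieces. Assume that the gradients of all pieces are uniformly bounded and that $g:=\sup_ig_i$ is bounded on $D$. Suppose that for every $(w,b)\in\mathbb R^m\times\mathbb R$ with $\|w\|_\infty=1$ there are positive numbers $\epsilon_i,\delta_i$ such that:*

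(a) *for large $i$, the gradient $\xi$ of each piece of $g_i$ satisfies $|\langle\xi,w\rangle-b|\ge\epsilon_i$;*

(b) *for large $i$, each segment $x+[0,t]w$ contained in $D\cap\{g_i>g_{i-1}\}$ has $t\le\delta_i$;*

(c) *$\sum_i(\delta_i^\beta/\epsilon_i)^\alpha<\infty$.*

*Then, for $Y>\sup_Dg$, the convex body $S:=\{(x,y)\mid x\in D,\ g(x)\le y\le Y\}$ has $(E_\alpha)$.*

*Proof* For vertical directions, (2), (3) and the bound on the gradients give a linear estimate. By scaling, it remains to consider $u=(w,b)$ with $\|w\|_\infty=1$.

Let $S_i$ be the polytope obtained by replacing $g$ with $\max\{g_1,\dots,g_i\}$. Take $z\in C_u$ with $d:=d(z,S)\le1$, and put $T_i:=T_u(z,S_i)$. By (2), $T_i$ increases to $T_u(z,S)$. Choose $i_0$ beyond which (a) and (b) hold. By (2) and (3), $T_{i_0}\le Cd$.

If $i>i_0$ and $T_i>T_{i-1}$, then $T_i$ is the time needed to reach the epigraph of a piece of $g_i$. Thus $T_i\le Cd/\epsilon_i$ by (3) and (a). For $T_{i-1}\le t<T_i$ the point $z+tu$ lies in $S_{i-1}\setminus S_i$, so (b) gives $T_i-T_{i-1}\le\delta_i$. Since $1-\alpha=\alpha\beta$,

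$$T_i-T_{i-1}\le(Cd/\epsilon_i)^\alpha\delta_i^{1-\alpha}=C^\alpha(\delta_i^\beta/\epsilon_i)^\alpha d^\alpha.$$

Summing over $i$ and using (c) proves the lemma. □

We use two Cantor schemes, one for positions and one for slopes. For $j\ge0$, put

$$\ell_j:=\big(2^{-j}(j+1)^{-4}\big)^{1/\beta},\qquad v_j:=\frac{2^{-j}}{j+1},\qquad\gamma_j:=\frac{v_j-2v_{j+1}}3=\frac{2^{-j}}{3(j+1)(j+2)}.$$

For $j\ge1$ we have

$$2<\ell_{j-1}/\ell_j\le32^{1/\beta},\qquad\ell_{j-1}^\beta/\gamma_j\le36j^{-2}.\tag{8}$$

Starting from $I_\emptyset=V_\emptyset=[0,1]$, define closed intervals $I_\omega$ and $V_\omega$ of lengths $\ell_j$ and $v_j$ for $\omega\in\{0,1\}^j$. We call $j=|\omega|$ their *generation*. The two children of an interval are placed in its interior so as to leave three equal gaps. An endpoint of a $V$-interval of generation $j$ is then at distance at least $\gamma_j$ from all other endpoints of that generation, and from all later $V$-intervals.

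We also need the following count. Let $0<\beta'<\beta$ and $\ell_q/10\le t\le1$. Then

$$\text{an interval of length }10t\text{ meets at most }C2^qt^{\beta'}\text{ intervals }I_\omega\text{ with }|\omega|=q,\tag{9}$$

where $C$ depends only on $\beta$ and $\beta'$. Indeed, let $j\le q$ be the largest index with $\ell_j\ge t$. Then $\ell_j\le Ct$, the interval meets at most $12$ intervals of generation $j$, and $2^{-j}\le C\ell_j^{\beta'}$.

Finally, let $L_c$ denote the tangent at $c$ to a convex $C^1$ function $P$ of one variable. Then

$$L_a(t)-L_c(t)\ge\int_c^a\big(P'(s)-P'(c)\big)\,ds\ge0\qquad\text{for }c\le a\le t,\tag{10}$$

and the symmetric statement holds for $t\le a\le c$.

**Example 4.1** Let $\Theta$ be the increasing homeomorphism of $[0,1]$ which maps each $I_\omega$ onto $V_\omega$ and is affine on the gaps. Put $P(t):=\int_0^t\Theta$. Let $g_j$ be the maximum of the tangents to $P$ at the endpoints of the $I$-intervals of generation $j$.

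The intervals of radius $\gamma_j/3$ about the slopes of these tangents are pairwise disjoint, also for different $j$. So (a) of Lemma 4.1 holds with $\epsilon_j=\gamma_j/3$. By (10), $g_j\le g_{j-1}$ outside the intervals of generation $j-1$, so (b) holds with $\delta_j=\ell_{j-1}$. Condition (c) follows from (8) and $2\alpha>1$. With $D=[0,1]$, we obtain a planar body $S$ with $(E_\alpha)$.

Let $\mathcal C$ be the Cantor set defined by the $I_\omega$. The function $g\le P$ agrees with the strictly convex function $P$ at all endpoints, and hence on $\mathcal C$. Therefore $g$ is affine near no point of $\mathcal C$, and $(t,g(t))\in\operatorname{ext}S$ for $t\in\mathcal C$. By (9) and (F1), $\dim\mathcal C\ge\beta$. Thus Theorem 3.2 is sharp for $n=2$.

Moreover, $g$ is differentiable at each $t\in\mathcal C$, with derivative $\Theta(t)$. The corresponding normals belong to $\overline{N(S)}$ because the facets are dense. Since $2^{-j}\le C_sv_{j+1}^s$ for every $s<1$, (F1) gives $\dim\Theta(\mathcal C)=1$. Consequently, the body $S\times[0,1]^{n-2}$ has $\dim Z=n-2+\beta$ and $\dim\overline N=1$. Both dimension bounds given by Theorem 3.1 are attained in every $\mathbb R^n$, $n\ge2$.

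Taking a product with a cube does not increase the dimension of the set of extreme points. To gain $n-3$ further dimensions, we change the direction in which the boundary bends at widely separated scales. This is in the spirit of the Venetian blind constructions of fractal geometry; see [6].

**Theorem 4.1** *Let $n\ge3$ and $1/2<\alpha<1$. There is a convex body $S\subset\mathbb R^n$ with $(E_\alpha)$ and $\dim\operatorname{ext}S=n-3+\beta$.*

*Proof* Let $D:=[-1,1]^m$.

*Step 1: directions and scales.* For $k\ge1$, put $t_k:=1/(k+9)$ and $\theta_k:=t_k^m$. For odd $k$, define

$$a_k(x):=x_1+t_kx_2+\dots+t_k^{m-1}x_m.$$

For even $k$, use the same formula with $x_1$ and $x_2$ interchanged. The map $A_kx:=(a_k(x),a_{k+1}(x),x_3,\dots,x_m)$ differs from a coordinate permutation by an operator of $\|\cdot\|_\infty$-norm at most $1/9$. Hence

$$\tfrac89\|x\|_\infty\le\|A_kx\|_\infty\le\tfrac{10}9\|x\|_\infty.\tag{11}$$

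A nonzero polynomial of degree at most $m-1$ is bounded below in modulus by $ct^{m-1}$ for small $t>0$. Thus, for every $w\ne0$,

$$|a_k(w)|\ge\theta_k\quad\text{for all large }k.\tag{12}$$

Set $\eta_0:=1$, $\eta_1:=1/10$ and $\rho_1:=1$. Define recursively

$$\eta_{k+1}:=\eta_k\ell_{q_k}/10,\qquad\rho_{k+1}:=\eta_k\theta_k\rho_k\gamma_{q_k}/700,$$

where the integer $q_k\ge k+1$ is so large that

$$\gamma_{q_k}\le\eta_k,\qquad3\eta_{k+1}\le\theta_{k+2},\qquad\eta_{k+1}^\beta/\rho_{k+1}\le2^{-k}\theta_{k+1}^2.\tag{13}$$

This is possible because $\ell_q^\beta/\gamma_q\to0$. Put $M_k:=7\rho_k/\eta_{k-1}$ and $\kappa_{k,j}:=\theta_k\rho_k\gamma_j$. Then

$$M_{k+1}=\kappa_{k,q_k}/100\le\rho_k\eta_k/100\le M_k/2.\tag{14}$$

*Step 2: the body.* For integers $h$ with $|h|\eta_{k-1}\le3$ and for $|\omega|\le q_k$, let

$$I^k_{h,\omega}:=h\eta_{k-1}+\eta_kI_\omega,\qquad V^k_{h,\omega}:=\rho_k(2h+V_\omega).$$

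Define a continuous nondecreasing function $\Theta_k$ on $\mathbb R$ as follows. If $|\omega|<q_k$, it maps the endpoints of $I^k_{h,\omega}$ to the corresponding endpoints of $V^k_{h,\omega}$. If $|\omega|=q_k$, it maps both endpoints to the midpoint of $V^k_{h,\omega}$. It is affine between consecutive endpoints and constant beyond the outermost ones.

Put $P_k(t):=\int_0^t\Theta_k$. Since $\Theta_k(0)=0$ and $|\Theta_k|\le M_k$, we have $0\le P_k\le2M_k$ on $[-2,2]$.

For $0\le j\le q_k$, let $\phi_{k,j}$ be the maximum of the tangents to $P_k$ at the endpoints of the intervals $I^k_{h,\omega}$ of generation $j$. Let $\Sigma_{k,j}$ be the set of their slopes. These objects have the following properties:

- $\phi_{k,j}\le P_k$ and $\phi_{k,0}\ge0$.
- $\phi_{k,q_k}=P_k$ on the intervals of generation $q_k$.
- For fixed $k$, the sets $\Sigma_{k,j}$ are pairwise disjoint, and distinct slopes of generations $j\le j'$ differ by at least $\rho_k\gamma_j$.

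With $\Lambda_0:=0$, define

$$\Lambda_k:=\sum_{i=1}^k\phi_{i,q_i}\circ a_i,\qquad g_{k,j}:=\Lambda_{k-1}+\phi_{k,j}\circ a_k+\phi_{k+1,0}\circ a_{k+1}\quad(1\le j\le q_k).$$

The pieces of $g_{k,j}$ are obtained by choosing one tangent in each summand. Their gradients are uniformly bounded by (14). Order the pairs $(k,j)$ lexicographically and put $g:=\sup g_{k,j}$. On $D$ we have

$$\Lambda_k\le g\le\sum_{i=1}^\infty P_i\circ a_i\le4M_1\quad\text{for every }k.\tag{15}$$

Let $S$ be the body associated with $g$ as in Lemma 4.1.

*Step 3: verification of* (a). Fix $(w,b)$ with $\|w\|_\infty=1$, and choose $k_0\ge2$ such that (12) holds for $k\ge k_0$.

For $0\le j<q_k$, a *word of type $(k,j)$* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ with $\sigma_i\in\Sigma_{i,q_i}$ for $i<k$ and $\sigma_k\in\Sigma_{k,j}$. Attach to it the closed interval $J_\sigma$ with centre $\sum_i\sigma_ia_i(w)$ and radius $\kappa_{k,j}/4$.

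Consider two distinct words of length at least $k_0$ whose first $k_0-1$ entries agree. Neither is a prefix of the other, so they first differ at some index $i\ge k_0$. Let $j$ be the smaller of the generations of their $i$th entries. The $i$th terms of the two centres differ by at least $\kappa_{i,j}$. By (14), the later terms of either centre have total modulus at most $4M_{i+1}\le\kappa_{i,j}/25$. Both radii are at most $\kappa_{i,j}/4$. Hence the two intervals are disjoint.

There are only finitely many shorter words, and finitely many choices of the first $k_0-1$ entries. Therefore $b$ lies in only finitely many $J_\sigma$.

Let $\xi$ be the gradient of a piece of $g_{k,j}$. If $j<q_k$, then $\langle\xi,w\rangle$ is within $2M_{k+1}\le\kappa_{k,j}/50$ of the centre attached to a word of type $(k,j)$. If $j=q_k$, it is the centre attached to a word of type $(k+1,0)$. So (a) holds with

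$$\epsilon_{k,j}:=\kappa_{k,j}/5\quad(j<q_k),\qquad\epsilon_{k,q_k}:=\kappa_{k+1,0}/5.$$

*Step 4: verification of* (b) *and* (c). Let $k\ge k_0$. We claim that if $g_{k,j}$ exceeds its predecessor at $x\in D$, then $a_k(x)$ lies in an interval $I^k_{h,\omega}$ of generation $j-1$. For $j\ge2$, this follows directly from (10).

For $j=1$ the predecessor is $\Lambda_{k-1}+\phi_{k,0}\circ a_k$. Each outer gap of an interval of generation $0$ has length at least $\eta_k/4$, and $\Theta_k$ increases affinely by $\rho_k/6$ across it. By (10), outside the intervals of generation $0$ we have

$$\phi_{k,0}-\phi_{k,1}\ge\rho_k\eta_k/48>2M_{k+1}.$$

Since $\phi_{k+1,0}\circ a_{k+1}\le2M_{k+1}$ on $D$, the claim follows in this case too.

The intervals of a given generation are disjoint. Hence (b) holds with $\delta_{k,j}:=\eta_k\ell_{j-1}/\theta_k$. By (8) and (13),

$$\delta_{k,j}^\beta/\epsilon_{k,j}\le C\,\frac{\eta_k^\beta}{\theta_k^2\rho_k}\,j^{-2}\le C2^{-k}j^{-2}\qquad(j<q_k).$$

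Also $\delta_{k,q_k}\le C\eta_{k+1}/\theta_{k+1}$ by (8), so (13) gives $\delta_{k,q_k}^\beta/\epsilon_{k,q_k}\le C2^{-k}$. As $2\alpha>1$, condition (c) holds. Thus $S$ has $(E_\alpha)$.

*Step 5: a set of large dimension.* We construct nested families of cubes. A cube of level $k$ is a closed $\|\cdot\|_\infty$-ball of radius $2\eta_{k+1}$ whose centre $x$ satisfies $a_{k+1}(x)\in\eta_k\mathbb Z$. There is one cube of level $0$, centred at the origin.

Given a cube of level $k-1$ with centre $x^0$, write $a_k(x^0)=h\eta_{k-1}$. Choose $y\in\eta_k\mathbb Z$ with $|y-a_{k+1}(x^0)|\le\eta_k$. The centres of its children are all the points $x$ such that

- $a_k(x)$ is the midpoint of some $I^k_{h,\omega}$ with $|\omega|=q_k$;
- $a_{k+1}(x)=y$;
- $x_i-x_i^0\in[0,\eta_k]\cap10\eta_{k+1}\mathbb Z$ for $3\le i\le m$.

By (11), in the norm $\|\cdot\|_\infty$ these centres are within $9\eta_k/8$ of $x^0$ and at least $9\eta_{k+1}$ apart. So the children are disjoint and lie in their parent. Moreover, $a_k$ maps each child into an interval of generation $q_k$, since those intervals have length $10\eta_{k+1}$.

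Let $E$ be the set of points lying in a cube of every level. Let $\mu$ be the probability measure on $E$ that divides the mass of each cube equally among its children. Fix $0<\beta'<\beta$ and put $s:=m-2+\beta'$.

A cube of level $k-1$ has at least $2^{q_k}\ell_{q_k}^{2-m}$ children. For large $k$, this number exceeds $(10/\ell_{q_k})^s=(\eta_k/\eta_{k+1})^s$. Consequently each cube of level $k-1$ has mass at most $C\eta_k^s$, with $C$ independent of $k$.

Let $B$ be a Borel set whose $\|\cdot\|_\infty$-diameter is $t\eta_k\in[\eta_{k+1},\eta_k)$. It meets a bounded number of cubes of level $k-1$. In each of them, the centres of the children meeting $B$ are within $5t\eta_k$ of one another. By (9) and (11), they use at most a fraction $Ct^{\beta'}$ of the choices of $\omega$. They also use at most a fraction $15t$ of the choices of each coordinate $x_3,\dots,x_m$. Hence $\mu(B)\le C(t\eta_k)^s$. Applying (F1) and letting $\beta'\to\beta$, we obtain

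$$\dim E\ge m-2+\beta=n-3+\beta.$$

*Step 6: extremality.* Let $x\in E$ and $z\ne0$ with $x\pm z\in D$. By (12) and (13), we may choose $k$ with $r:=|a_k(z)|\ge3\eta_{k-1}$.

The point $a:=a_k(x)$ lies in some $I^k_{h,\omega}$ with $|\omega|=q_k$. Let $a'$ be an endpoint of $I^k_{h+1,\omega}$. Then $a<a'\le a+2\eta_{k-1}$ and $\Theta_k(a')\ge\Theta_k(a)+\rho_k$. The tangents to $P_k$ at $a'$ and at $a$ both occur in $\phi_{k,q_k}$. They give, respectively,

$$\phi_{k,q_k}(a+r)\ge P_k(a)+\Theta_k(a)r+\rho_k\eta_{k-1},\qquad\phi_{k,q_k}(a-r)\ge P_k(a)-\Theta_k(a)r.$$

Since $\phi_{k,q_k}(a)=P_k(a)$ and the other summands of $\Lambda_k$ are convex,

$$\Lambda_k(x+z)+\Lambda_k(x-z)-2\Lambda_k(x)\ge\rho_k\eta_{k-1}.$$

On the other hand, $\phi_{i,q_i}(a_i(x))=P_i(a_i(x))$ for all $i$. Hence (14) and (15) give $g(x)\le\Lambda_k(x)+4M_{k+1}$. As $g\ge\Lambda_k$, we conclude that

$$g(x+z)+g(x-z)-2g(x)\ge\rho_k\eta_{k-1}-8M_{k+1}>0.$$

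Therefore $(x,g(x))\in\operatorname{ext}S$ for every $x\in E$. Step 5 gives $\dim\operatorname{ext}S\ge n-3+\beta$, and Theorem 3.2 gives the reverse inequality. □

### 4.2 Generalized Global Error Bounds of Hölder Type

Let $f:\mathbb R^n\to\mathbb R$ and $S:=\{x\mid f(x)\le0\}$, and write $[t]_+:=\max\{t,0\}$.

**Definition 4.1** The inequality $f(x)\le0$ has *generalized global error bounds of order $\alpha$ in every direction* if for every $u\in\mathbb R^n$ there is $\tau_u>0$ such that

$$T_u(x,S)\le\tau_u\big([f(x)]_++[f(x)]_+^\alpha\big)\quad\text{for all }x\in C_u.$$

For $\alpha=1$, this is [9, Definition 4.1] imposed for every segment $F=[0,u]$.

**Theorem 4.2** *Let $n\ge2$ and $0<\alpha\le1$, and let $D_n(\alpha)$ be given by (1).*

(i) *Let $f$ be locally Lipschitz and let $S$ be nonempty and compact. If $f(x)\le0$ has generalized global error bounds of order $\alpha$ in every direction, then $S$ has $(E_\alpha)$, is convex, and satisfies $\dim\operatorname{ext}S\le D_n(\alpha)$.*

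(ii) *Equality holds for some convex $1$-Lipschitz function $f$ satisfying these assumptions.*

*Proof* (i) On the compact set $\{d(\cdot,S)\le1\}$ we have $[f]_+\le C\,d(\cdot,S)$. Hence $S$ has $(E_\alpha)$, and it is convex by Lemma 2.1. The dimension bound is trivial for $\alpha\le1/2$. It is Theorem 3.2 for $1/2<\alpha<1$, and it follows from Remark 3.1 for $\alpha=1$.

(ii) Examples 2.1 and 4.1 and Theorem 4.1 provide a convex body $S$ with $(E_\alpha)$ and $\dim\operatorname{ext}S=D_n(\alpha)$. Take $f:=d(\cdot,S)$. Where $f\le1$, the required estimate follows from $(E_\alpha)$. If $x\in C_u$ and $f(x)>1$, then

$$\|u\|\,T_u(x,S)\le f(x)+\operatorname{diam}S\le(1+\operatorname{diam}S)f(x).\qquad\square$$

**Corollary 4.1** *A compact semialgebraic set with $(E_\alpha)$ for some $\alpha>1/2$ is a polytope, and hence has $(E_1)$.*

*Proof* Passing to the affine hull, we may assume that $S$ is a convex body of dimension at least two. The set of boundary points near which the boundary is flat is semialgebraic, so it has finitely many connected components. These are the relative interiors of the facets. By Theorem 3.1 (i), the finitely many facets cover the boundary. □

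## 5 Conclusions

For compact solution sets of locally Lipschitz inequalities, error bounds in every direction force convexity. An order above $1/2$ also forces a full-dimensional solution set to be flat almost everywhere, and the closure of its set of facet normals to have dimension at most one. The set can nevertheless be far from a polytope, and formula (1) gives the exact maximal dimension of its set of extreme points. Unbounded solution sets and dynamics other than segments have not been treated here.
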